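# A short proof of linear time optimization and separation for symresacks

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper deals with *symresacks*, i.e., the convex hulls of the binary vectors in $\mathbb{R}^n$ that are lexicographically at least as large as their image under one given permutation. Hojny and Pfetsch proved that linear optimization over a symresack and separation of its minimal cover inequalities take almost linear time. A refinement of their method in SCIP 8.0 runs in linear time. We give a short, self-contained proof that both problems can be solved in $\mathcal{O}(n)$ time with unit cost arithmetic. Instead of tracking the components of an auxiliary graph, we multiply the permutation by one transposition, which yields a problem of the same type with an additional fixed point. As a by-product, every symresack has an extended formulation with at most $5n-2$ inequalities.

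**Mathematics Subject Classification** 90C09 · 90C27 · 90C57

## 1 Introduction

Symmetries of a binary program force branch-and-bound methods to explore many equivalent subproblems. A common remedy is to admit only solutions that no symmetry maps to a lexicographically larger one, see Margot [12] for a survey.

To be precise, let $\mathcal{S}_n$ be the group of permutations of $[n] := \{1,\dots,n\}$, acting on $\mathbb{R}^n$ by $\gamma(x) := (x_{\gamma^{-1}(1)},\dots,x_{\gamma^{-1}(n)})^\top$. We write $x \succ y$ if $x \neq y$ and $x$ has the larger entry in the first position in which the vectors differ, and $x \succeq y$ if $x \succ y$ or $x = y$. A symmetry $\gamma$ is then handled by the constraint $x \succeq \gamma(x)$. Friedman [4] expressed this constraint by a single inequality, whose coefficients can be exponentially large.

Hojny and Pfetsch [8] studied the corresponding knapsack polytope, the *symresack*, and replaced this inequality by minimal cover inequalities, which have coefficients in $\{0,\pm1\}$. Their main result [8, Thms. 23 and 28] is that one can optimize over a symresack and separate these inequalities in $\mathcal{O}(n\,\alpha(n))$ time, where $\alpha$ is the inverse Ackermann function. The aim of this paper is to give a simpler proof of both statements, with running time $\mathcal{O}(n)$. As in [8], arithmetic operations are counted at unit cost.

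The proof rests on one observation, which we present in Sect. 2.1. The first nontrivial comparison in $x \succeq \gamma(x)$ either decides the constraint or is a tie between two entries of $x$. In the latter case, exchanging these entries does not change $x$, so the exchange can be absorbed into $\gamma$. Repeating this step solves the optimization problem in Sect. 2.2, and the separation problem follows in Sect. 2.3. In Sect. 2.4, which is not needed for these results, we read off an extended formulation of linear size.

*Literature overview.* The proof in [8] embeds the symresack into an orbisack, whose vertices were classified by Kaibel and Loos [10] according to their *critical row*, the first position in which the two compared vectors differ. For each critical row, it determines the sets of entries that are forced to agree and shows that these sets are equal or disjoint. It then identifies them with the components of a graph, which are maintained in a disjoint-set data structure.

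The closest work to ours is the linear time separation routine of SCIP 8.0, outlined by Bestuzheva et al. [2, Sect. 3.2.4]. It builds on the same analysis and uses in addition that the components are paths or cycles, so that they can be merged using arrays. Thus, the linear running time is not new. Our algorithm also computes the same numbers as these methods, one optimal value per critical row, and we take the running sum of positive weights from [8]. The simplification lies in the proof: every intermediate problem is again a symresack problem. Hence, there are no forced sets, components, or paths to describe and update, and an impossible critical row is just a fixed point.

Simplifying a lexicographic constraint by means of the equalities in earlier positions is a known technique in constraint programming, see Frisch and Harvey [5], Grayland et al. [6], and Januschowski et al. [9, Sect. 3]. The factorization into transpositions that we use is the classical one behind the Fisher–Yates shuffle, see Knuth [11, Sect. 3.4.2]. Finally, symresacks with side constraints are treated by Hojny [7].

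## 2 Symresacks

In this section, we first derive the reduction step and then apply it to optimization, separation, and extended formulations. Throughout, permutations are given as arrays, and additions, subtractions, and comparisons take constant time. We write $a^+ := \max\{a,0\}$ and set $\max\varnothing := -\infty$.

**Definition 1** For $\gamma \in \mathcal{S}_n$, let
$$
X_\gamma := \{x \in \{0,1\}^n : x \succeq \gamma(x)\}, \qquad X^{\succ}_\gamma := \{x \in \{0,1\}^n : x \succ \gamma(x)\}.
$$
The *symresack* of $\gamma$ is $\mathrm{P}_\gamma := \operatorname{conv}(X_\gamma)$.

For the identity, we have $X_{\mathrm{id}} = \{0,1\}^n$ and $X^{\succ}_{\mathrm{id}} = \varnothing$.

### 2.1 A reduction step for symresacks

The next lemma moves an arbitrary permutation one step closer to the identity. We denote the transposition of $k$ and $p$ by $(k,p)$.

**Lemma 2** *Let $\gamma \in \mathcal{S}_n$ fix $1,\dots,k-1$, and assume $p := \gamma^{-1}(k) \neq k$. Let $\gamma' := \gamma \circ (k,p)$, and let $\varphi(x)$ arise from $x$ by overwriting $x_k$ with $x_p$. Then $\gamma'$ fixes $1,\dots,k$, and*
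$$
X_\gamma = \{x \in \{0,1\}^n : x_k = 1,\ x_p = 0\} \;\cup\; \varphi(X_{\gamma'}). \tag{1}
$$
*The same equation holds with $X^{\succ}_\gamma$ and $X^{\succ}_{\gamma'}$ in place of $X_\gamma$ and $X_{\gamma'}$.*

*Proof* Since $p > k$ and $\gamma'(k) = \gamma(p) = k$, the permutation $\gamma'$ fixes $1,\dots,k$.

The vectors $x$ and $\gamma(x)$ agree before position $k$, and in position $k$ they have the entries $x_k$ and $x_p$. Hence, if $x_k \neq x_p$, then $x \in X_\gamma$ if and only if $(x_k,x_p) = (1,0)$.

If $x_k = x_p$, the transposition $(k,p)$ leaves $x$ unchanged, so $\gamma(x) = \gamma'(x)$. The points of $X_\gamma$ with $x_k = x_p$ are therefore the points of $X_{\gamma'}$ with $x_k = x_p$. These form the set $\varphi(X_{\gamma'})$, because $\gamma'$ fixes $k$ and membership in $X_{\gamma'}$ thus does not depend on $x_k$.

The same argument applies verbatim to $X^{\succ}_\gamma$. □

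### 2.2 A linear time optimization algorithm

Let $w \in \mathbb{R}^n$. The first set in (1) is the vertex set of a face of the cube, and the maximum of $w^\top x$ over it is
$$
w_k + \sum_{i \neq k,p} w_i^+. \tag{2}
$$
For the second set, we have $w^\top\varphi(x) = (w')^\top x$, where $w'$ is obtained from $w$ by moving the weight of $k$ to $p$. This leads to Algorithm 1.

---

**Algorithm 1:** Optimal value over $\mathrm{P}_\gamma$

**input:** $\gamma \in \mathcal{S}_n$, $w \in \mathbb{R}^n$
**output:** indices $p_1,\dots,p_n$ and values $v_1,\dots,v_{n+1}$

1. $s \leftarrow \sum_{i=1}^n w_i^+$;
2. **for** $k \leftarrow 1,\dots,n$ **do**
3. &emsp; $p \leftarrow \gamma^{-1}(k)$, $\;p_k \leftarrow p$, $\;v_k \leftarrow -\infty$;
4. &emsp; **if** $p \neq k$ **then**
5. &emsp;&emsp; $r \leftarrow s - w_k^+ - w_p^+$, $\;v_k \leftarrow w_k + r$;
6. &emsp;&emsp; $\gamma \leftarrow \gamma\circ(k,p)$, $\;w_p \leftarrow w_p + w_k$, $\;w_k \leftarrow 0$, $\;s \leftarrow r + w_p^+$;
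7. $v_{n+1} \leftarrow s$;

---

**Theorem 3** *For $\gamma \in \mathcal{S}_n$ and $w \in \mathbb{R}^n$, a vertex of $\mathrm{P}_\gamma$ that maximizes $w^\top x$ can be found in $\mathcal{O}(n)$ time. If $\gamma \neq \mathrm{id}$, a maximizer over $X^{\succ}_\gamma$ can be found within the same bound.*

*Proof* Denote by $\gamma_k$ and $w^k$ the permutation and the weights after $k-1$ iterations of Algorithm 1, and let $m_k$ be the maximum of $(w^k)^\top x$ over $X_{\gamma_k}$. By Lemma 2 and induction, $\gamma_k$ fixes $1,\dots,k-1$. In particular, $\gamma_{n+1} = \mathrm{id}$. After each iteration, $s$ is the sum of the positive weights. Thus, $m_{n+1} = v_{n+1}$, and Line 5 computes (2). Equation (1) now gives
$$
m_k = \max\{v_k,\, m_{k+1}\}, \qquad k \in [n],
$$
which is trivially true if $p_k = k$. Consequently, the optimal value $m_1$ is the largest of $v_1,\dots,v_{n+1}$, say $v_c$.

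To find a maximizer, repeat the first $c-1$ iterations on the original input to recover $w^c$. Set $x_i = 1$ if $w^c_i > 0$ and $x_i = 0$ otherwise. If $c \le n$, then $p_c \neq c$, since $v_c$ is finite, and we reset $(x_c,x_{p_c})$ to $(1,0)$. Now $x \in X_{\gamma_c}$ and $(w^c)^\top x = v_c$. Finally, assign $x_k \leftarrow x_{p_k}$ for $k = c-1,\dots,1$. By (1), each assignment turns a point of $X_{\gamma_{k+1}}$ into a point of $X_{\gamma_k}$, whose $w^k$-value equals the previous $w^{k+1}$-value. Hence, we end with a point of $X_\gamma$ of value $m_1$.

If we store both $\gamma$ and $\gamma^{-1}$, Line 6 changes two entries of each array. Every iteration thus takes constant time, and the total time is $\mathcal{O}(n)$.

For $X^{\succ}_\gamma$, the only change is to set $v_{n+1} \leftarrow -\infty$, since $X^{\succ}_{\mathrm{id}} = \varnothing$. Because $\gamma \neq \mathrm{id}$, some $v_k$ is finite. □

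Appendix A shows the algorithm on an example.

*Remark 4* Weights are only added, subtracted, and compared. Theorem 3 and its proof therefore remain valid for weights in any totally ordered abelian group with constant time operations. We use this below for pairs of reals, added componentwise and ordered lexicographically.

### 2.3 Separation of minimal cover inequalities

We first recall the knapsack form of $\mathrm{P}_\gamma$ from [8]. Let $\bar c := (2^{n-1},\dots,2,1)^\top$. For binary $x$, we have $x \succeq \gamma(x)$ if and only if $\bar c^\top\gamma(x) - \bar c^\top x \le 0$. In this inequality, $x_i$ has the coefficient $2^{n-\gamma(i)} - 2^{n-i}$. Let $a_i$ be its absolute value, and complement the variables with non-positive coefficient by defining
$$
\ell_i(x) := \begin{cases} x_i, & \text{if } \gamma(i) < i,\\ 1-x_i, & \text{otherwise.}\end{cases}
$$
With $\beta := \sum_{i:\,\gamma(i) \ge i} a_i$, we obtain for $x \in \{0,1\}^n$ that
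$$
x \succeq \gamma(x) \quad\Longleftrightarrow\quad \sum_{i=1}^n a_i\,\ell_i(x) \le \beta. \tag{3}
$$

A set $C \subseteq [n]$ is a *cover* if $\sum_{i \in C} a_i > \beta$, and it is *minimal* if it contains no other cover. Its *cover inequality* is
$$
\sum_{i \in C} \bigl(1-\ell_i(x)\bigr) \ge 1. \tag{4}
$$
Following Crowder et al. [3], we separate these inequalities by searching for a cheapest cover. The numbers $a_i$ and $\beta$ are never computed.

**Theorem 5** *Given $\gamma \in \mathcal{S}_n$ and $\bar x \in [0,1]^n$, one can find in $\mathcal{O}(n)$ time a most violated minimal cover inequality of $\mathrm{P}_\gamma$, or decide that none is violated by $\bar x$.*

*Proof* If $\gamma = \mathrm{id}$, there are no covers, so assume $\gamma \neq \mathrm{id}$. Give each $i \in [n]$ the cost $d_i := (1-\ell_i(\bar x),\,1)$, with pairs ordered as in Remark 4. All costs are positive, so a cover of least total cost is minimal. The first component of its cost is the smallest left-hand side of (4) at $\bar x$ among all covers. It thus suffices to find such a cover and to compare this component with $1$.

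The map $u \mapsto C(u) := \{i : \ell_i(u) = 0\}$ is a bijection from $\{0,1\}^n$ to the subsets of $[n]$. The incidence vector of $C(u)$ has the entries $1-\ell_i(u) = \ell_i(\mathbb{1}-u)$. By (3), $C(u)$ is therefore a cover if and only if $\gamma(\mathbb{1}-u) \succ \mathbb{1}-u$, that is, if and only if $u \in X^{\succ}_\gamma$. Moreover, the cost of $C(u)$ is
$$
\sum_{i=1}^n \bigl(1-\ell_i(u)\bigr)\,d_i = \sum_{i:\,\gamma(i)<i} d_i - \sum_{i=1}^n u_i\,w_i,
$$
where $w_i := d_i$ if $\gamma(i) < i$ and $w_i := -d_i$ otherwise. Hence, a cheapest cover is given by a maximizer of $w$ over $X^{\succ}_\gamma$, which Theorem 3 and Remark 4 provide in $\mathcal{O}(n)$ time. □

*Remark 6* The second component of the costs is what guarantees minimality. For $\gamma = (1,2)(3,4)$ and $\bar x = (0,1,0,1)^\top$, all first components vanish. The cover $\{1,2,3,4\}$ then yields a most violated inequality, although it contains the cover $\{1,2\}$.

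By (3), a binary vector lies in $X_\gamma$ if and only if it satisfies (4) for all minimal covers. For a group $\Gamma \le \mathcal{S}_n$, the minimal cover inequalities of all $\gamma \in \Gamma$ thus give the IP-formulation in [8] of the binary vectors that are lexicographically maximal in their orbit. If $\Gamma$ is given by a list of its elements, Theorem 5 separates this formulation in $\mathcal{O}(|\Gamma|\,n)$ time.

### 2.4 An extended formulation of linear size

Using the disjunctive formulation of Balas [1], Hojny and Pfetsch [8, Prop. 24] obtained an extended formulation of $\mathrm{P}_\gamma$ of size $\mathcal{O}(n^2)$. For orbisacks, Kaibel and Loos [10, Prop. 5.1] achieved linear size by bounding the free entries by sums of indicator variables for the critical row. Algorithm 1 allows us to use this device for every permutation. We are not aware of an earlier linear bound in this generality.

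**Proposition 7** *For $\gamma \in \mathcal{S}_n$, the symresack $\mathrm{P}_\gamma$ is a linear image of a polytope that is described by one equation and at most $5n-2$ inequalities.*

*Proof* The indices $p_k$ depend only on $\gamma$. Let $K := \{k \in [n] : p_k \neq k\} \cup \{n+1\}$ and $t := |K|-1$. Since $p_n = n$, we have $t \le n-1$.

Regard the weights in Algorithm 1 as linear forms in the input $w$. There are $n$ forms initially, and each execution of Line 6 creates one more, apart from the zero it assigns. Let $f^1,\dots,f^{n+t} \in \mathbb{R}^n$ be their coefficient vectors. By (2) and Line 7, there are vectors $g^k \in \mathbb{R}^n$ and sets $J_k \subseteq [n+t]$, independent of $w$, such that
$$
v_k = w^\top g^k + \sum_{j \in J_k} (w^\top f^j)^+, \qquad k \in K.
$$

Let $Q$ be the polytope of all $(\lambda,\mu) \in \mathbb{R}^K \times \mathbb{R}^{n+t}$ with
$$
\lambda \ge 0, \qquad \sum_{k \in K}\lambda_k = 1, \qquad 0 \le \mu_j \le \sum_{k:\, j \in J_k} \lambda_k \quad \forall\, j \in [n+t],
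$$
and define $\pi(\lambda,\mu) := \sum_k \lambda_k\, g^k + \sum_j \mu_j\, f^j$. For fixed $\lambda$, the maximum of $w^\top\pi(\lambda,\mu)$ over $\mu$ is $\sum_k \lambda_k v_k$. The maximum over $Q$ is thus $\max_{k \in K} v_k$, which is the maximum of $w^\top x$ over $\mathrm{P}_\gamma$ by the proof of Theorem 3. As this holds for every $w$, the polytopes $\pi(Q)$ and $\mathrm{P}_\gamma$ coincide. The number of inequalities is $(t+1) + 2(n+t) \le 5n-2$. □

## 3 Conclusions

We have shown that the optimization and cover separation results for symresacks follow from the single identity (1), and that the same identity yields an extended formulation of linear size. The argument works because a tie in the first comparison leads to the symresack of another permutation. It treats one permutation at a time. For several permutations, a tie for one of them also identifies variables in the other constraints, and we make no claim about optimizing over the common binary solutions.

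## Appendix

### A Example for Algorithm 1

We use the permutation $\gamma = (1,4)(2,5,7,8,3,6)$ from [8, Appendix A] and the objective $w = (-2,-1,-3,3,2,-1,2,0)^\top$. Table 1 lists the iterations.

**Table 1** Run of Algorithm 1

| $k$ | $\gamma_k$ | $w^k$ | $p_k$ | $v_k$ |
|---|---|---|---|---|
| 1 | $(1,4)(2,5,7,8,3,6)$ | $(-2,-1,-3,3,2,-1,2,0)$ | 4 | 2 |
| 2 | $(2,5,7,8,3,6)$ | $(0,-1,-3,1,2,-1,2,0)$ | 6 | 4 |
| 3 | $(3,6,5,7,8)$ | $(0,0,-3,1,2,-2,2,0)$ | 8 | 2 |
| 4 | $(5,7,8,6)$ | $(0,0,0,1,2,-2,2,-3)$ | 4 | $-\infty$ |
| 5 | $(5,7,8,6)$ | $(0,0,0,1,2,-2,2,-3)$ | 6 | 5 |
| 6 | $(6,7,8)$ | $(0,0,0,1,0,0,2,-3)$ | 8 | 3 |
| 7 | $(7,8)$ | $(0,0,0,1,0,0,2,-3)$ | 8 | 3 |
| 8 | id | $(0,0,0,1,0,0,0,-1)$ | 8 | $-\infty$ |
| 9 | id | $(0,0,0,1,0,0,0,-1)$ | – | 1 |

The largest value is $v_5 = 5$, and $w^5$ gives the vector $(0,0,0,1,1,0,1,0)^\top$. The assignments $x_3 \leftarrow x_8$, $x_2 \leftarrow x_6$, and $x_1 \leftarrow x_4$ turn it into $x = (1,0,0,1,1,0,1,0)^\top$. Indeed, $w^\top x = 5$ and $x \succ \gamma(x) = (1,0,0,1,0,0,1,1)^\top$.
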